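# Mean Gains of Random Subgraphs: From Cycles to Regular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the mean gain of a random subgraph of a complete graph with nonnegative edge weights, where the gain is the product of the weights of the edges used. In their work on massive identification, Shahi, Tuninetti and Devroye stated that constant weights maximize the mean gain of a cycle when the sum of squared weights is fixed. We ask which other ensembles have this property. We prove it for uniformly random regular graphs of every order and degree. More generally, it holds for graphs with a fixed number of edges whose probability is a product of one log-concave function of the vertex degrees. It also holds for permutations that move a fixed number of points and have weight $\alpha\in[0,1]$ per cycle, and it can fail for every $\alpha>1$. This gives a sharp Hadamard-type inequality for $\alpha$-permanents of Hermitian matrices with zero diagonal. Two consequences for random regular graphs hold at all degrees. Every linear statistic obeys a Bennett inequality centered at its exact mean. Every even convex function of the centered adjacency matrix has expectation at most that of the binomial random graph of the same density, dilated by a universal constant.

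## I. Introduction

In the massive identification problem of [1], [2], a receiver must match many observed sequences to equally many known distributions. A wrong matching is a permutation, and its probability is bounded by a product of Bhattacharyya coefficients along the cycles of that permutation. The error analysis therefore takes place on a weighted complete graph. Its main tool [1, Lemma 1] says that the average product of the weights along a cycle of length $r$ is at most the $r$-th power of the quadratic mean of all the weights.

This inequality is unusual. The edges of a random cycle are strongly dependent, yet the bound has no error term, even when the cycle visits every vertex. It is then natural to ask whether cycles are special, or whether other random subgraphs obey the same bound.

One might expect the quadratic mean to be tied to the fact that a cycle has degree two. We show that, for ensembles defined by their degrees, the relevant parameter is the spacing between the allowed degrees. In particular, the quadratic mean suffices for regular graphs of any degree. Since a mean gain is a moment generating function, this gives a Chernoff method for random regular graphs.

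### A. Past work

Cycle decompositions are also used in the bee-identification problem [3], [4]. Bounds on cycle counts through power sums of eigenvalues appear in [5]. For a uniformly random set of $m$ edges, the mean gain is controlled by Maclaurin's inequality; see also [6].

The closest analytic result is the inequality of Carlen, Lieb and Loss [7] for permanents, that is, for bipartite perfect matchings. Its optimal exponent is determined in [8], and bounds of the same type for hafnians are given in [9]. Our averaging of squared weights across a transposition is a discrete relative of the heat flow in [7]. We combine it with the redistribution of the neighbors of two vertices, which is known in graph sampling as a Curveball trade [10].

For the uniform $d$-regular graph on $k$ vertices, Cook, Goldstein and Johnson [11] proved Bennett-type bounds for linear statistics with nonnegative coefficients. Their deviations are measured from $(1\pm O(d/k))$ times the mean, and this offset limits their spectral bound to $d=O(k^{2/3})$. Tikhomirov and Youssef [12] reached dense graphs through a conditional concentration inequality for regular digraphs. The sandwich theorem, conjectured in [13] and proved in [14], transfers monotone properties from the binomial model when $d\gg\log k$. To our knowledge, neither a Bennett inequality without offset nor a comparison of all norms was known for all $k$ and $d$.

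Our comparison theorem uses three published results on suprema of random processes [15]–[17], stated in Appendix C. It also uses a tensorization argument of Liu [18], in the way van Handel [19] used it for subgaussian vectors.

### B. Contribution

- We bound the mean gain of graphs with a fixed number of edges, weighted by a function of the degrees that is log-concave along a progression of step $s$. The power mean of order $\max(2,s)$ suffices, and this order is optimal over the class (Theorem 1).
- We show that permutations with weight $\alpha$ per cycle obey the quadratic bound, for all sizes, if and only if $\alpha\le1$ (Theorem 2). The cycle inequality of [1] is the case $\alpha=0$.
- We derive a Bennett inequality, with coefficients of either sign, for random regular graphs of every order and degree (Theorem 3).
- We compare the centered random regular graph with the centered binomial graph under every even convex function, up to a universal dilation (Theorem 4).

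### C. Paper organization

Section II formulates the problem and reduces it to a condition on two vertices. Section III proves the gain inequalities. Section IV applies them to random regular graphs, and Section V concludes. Three lemmas are proved in the Appendix.

### D. Notation

We write $[k]=\{1,\dots,k\}$ and $[i:j]=\{i,\dots,j\}$. The complete graph $K_k$, $k\ge2$, has vertex set $[k]$ and $N=\binom k2$ edges. A subgraph $H$ is identified with its edge set, and $\mathbf 1_H$ is its indicator vector. For a scalar $q$, the vector $\mathbf 1_H-q$ has $q$ subtracted from every coordinate. We write $B_q$ for the random subset that contains each element of the ground set independently with probability $q$. Logarithms are natural.

## II. Mean Gain Problem

### A. Problem formulation

Give each edge $e$ of $K_k$ a weight $a_e\ge0$. The gain of $H$ and the power mean of order $p>0$ are

$$G_a(H):=\prod_{e\in H}a_e,\qquad M_p(a):=\Big(\frac1N\sum_e a_e^p\Big)^{1/p}.$$

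Repeated edges, if any, are counted with multiplicity. A random $H$ with exactly $m$ edges is called *$p$-dominated* if

$$\mathbb E\,G_a(H)\le M_p(a)^m\qquad\text{for all }a\ge0. \tag{1}$$

Constant weights give equality. Since $M_p$ increases with $p$, a smaller $p$ gives a stronger statement. In this language, [1, Lemma 1] says that a uniformly random cycle of a given length is $2$-dominated.

**Example 1.** Symmetry and degree two do not suffice. Let $H$ be uniform over the ten pairs of disjoint triangles in $K_6$, and let $a$ be the indicator of one pair. Then $\mathbb E\,G_a(H)=1/10$, whereas $M_2(a)^6=(2/5)^3=0.064$.

### B. Condition for domination

Fix $p$ and two vertices $v\ne v'$. For every other vertex $u$, put

$$x_u:=a_{vu},\qquad y_u:=a_{v'u},\qquad z_u:=\Big(\frac{x_u^p+y_u^p}2\Big)^{1/p}. \tag{2}$$

Let $a^{vv'}$ be obtained from $a$ by replacing both $x_u$ and $y_u$ with $z_u$, for every such $u$.

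**Lemma 1.** *If $\mathbb E\,G_a(H)\le\mathbb E\,G_{a^{vv'}}(H)$ for all $a\ge0$ and all $v\ne v'$, then $H$ is $p$-dominated.*

*Proof.* The weights with a given value of $M_p$ form a compact set. Among the maximizers of $\mathbb E\,G_a(H)$ on this set, choose one that minimizes $\sum_e a_e^{2p}$. The weights $a^{vv'}$ have the same $M_p$, so they are also a maximizer. By strict convexity of the square, they have a smaller value of $\sum_e a_e^{2p}$ unless $x_u=y_u$ for all $u$. Hence $a$ is invariant under every transposition of vertices, and is therefore constant. ∎

## III. Main Results for the Mean Gain

We verify the condition of Lemma 1 first for graphs weighted by their degrees, and then for permutations weighted by their cycles.

### A. Graphs weighted by their degrees

Let $s\ge1$ be an integer. A nonnegative function $w$ on an integer interval is *$s$-log-concave* if its support is an arithmetic progression of step $s$, possibly a single point, and $\log w$ is concave along that progression.

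The *degree ensemble* $(k,m,w)$ is the distribution on simple graphs with vertex set $[k]$ and $m$ edges given by

$$\mathbb P[H]\ \propto\ \prod_{v\in[k]}w(\deg_H v).$$

We always assume that some graph has positive weight.

**Theorem 1.** *If $w$ is $s$-log-concave, then the degree ensemble $(k,m,w)$ is $\max(2,s)$-dominated. For each $s$, no smaller exponent is valid for all $k$, $m$ and $w$.*

*In particular, a uniformly random $d$-regular simple graph $H$ on $[k]$ satisfies*

$$\mathbb E\prod_{e\in H}a_e\le\Big(\frac1N\sum_e a_e^2\Big)^{kd/4}\qquad\text{for all }a\ge0. \tag{3}$$

The proof uses the following inequality, proved in Appendix A.

**Lemma 2.** *Let $U$ be a set of size $n$. Let $\omega$ be $s$-log-concave on $[0:n]$, with $\omega(i)=\omega(n-i)$. Draw $S\subseteq U$ with probability proportional to $\omega(|S|)$, and let $p=\max(2,s)$. Then, for all $x_u,y_u\ge0$,*

$$\mathbb E\Big[\prod_{u\in S}x_u\prod_{u\in U\setminus S}y_u\Big]\le\prod_{u\in U}\Big(\frac{x_u^p+y_u^p}2\Big)^{1/p}.$$

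*Proof of Theorem 1.* Let $p=\max(2,s)$, fix $v\ne v'$, and use the notation (2).

**Conditioning step.** Put two graphs in the same *trade class* if they agree on:

- the edges that avoid $\{v,v'\}$, and the presence of the edge $vv'$;
- the set $W$ of common neighbors of $v$ and $v'$;
- the set $U$ of vertices outside $\{v,v'\}$ adjacent to exactly one of $v,v'$.

The graphs in a class correspond bijectively to the subsets $S\subseteq U$, where $S$ is the part joined to $v$. They all have the same number of edges, and the same degrees outside $\{v,v'\}$.

Let $n=|U|$. Let $c=|W|+1$ if $vv'$ is present and $c=|W|$ otherwise. Conditioned on a class of positive probability, $S$ has probability proportional to $\omega(|S|)$, where

$$\omega(i)=w(c+i)\,w(c+n-i).$$

This function is symmetric about $n/2$ and is $s$-log-concave.

**Averaging step.** Within the class,

$$G_a(H)=\Gamma\prod_{u\in W}x_uy_u\prod_{u\in S}x_u\prod_{u\in U\setminus S}y_u,$$

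where $\Gamma$ depends only on the class and on weights that are the same in $a$ and $a^{vv'}$. We have $x_uy_u\le z_u^2$. By Lemma 2, the conditional mean gain is therefore at most

$$\Gamma\prod_{u\in W}z_u^2\prod_{u\in U}z_u.$$

This is the gain under $a^{vv'}$ of every graph in the class. Averaging over the classes and applying Lemma 1 proves domination. Taking $w$ to be the indicator of $\{d\}$ gives (3).

**Converse step.** Let $w$ be the indicator of $\{1\}$, with $k=4$ and $m=2$. If $a$ is the indicator of one perfect matching, then (1) reads $1/3\le(1/3)^{2/p}$. This forces $p\ge2$.

Next let $w$ be the indicator of $\{0,s\}$ and let $m=\binom{s+1}2$. Then $H$ is a uniformly placed copy of $K_{s+1}$. Give weight $k^{1/p}$ to the edges at one vertex and weight $1$ to the others. Then $M_p(a)^p\le3$, while $\mathbb E\,G_a(H)\ge k^{s/p-1}$. Letting $k\to\infty$ forces $p\ge s$. ∎

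**Example 2.** The uniform distribution on each of the following families of graphs with $m$ edges is $2$-dominated:

- graphs with all degrees in a given interval ($s=1$);
- graphs with all degrees even ($s=2$);
- vertex-disjoint unions of cycles ($s=2$).

**Remark 1.** The domination statement also holds for simple $h$-uniform hypergraphs, with $N=\binom kh$. In (2) and in the proof, let $u$ range over the $(h-1)$-subsets of $[k]\setminus\{v,v'\}$. Condition on all edges that contain both $v$ and $v'$, and let $c$ be their number plus $|W|$. Nothing else changes.

### B. Permutations weighted by their cycles

For a permutation $\pi$ of $[k]$, let $\kappa(\pi)$ be its number of cycles of length at least two. Let $H_\pi$ have one edge $\{i,\pi(i)\}$ for each point $i$ that $\pi$ moves. A transposition thus gives a double edge.

**Theorem 2.** *Let $2\le r\le k$. Draw $\pi$ from the permutations that move exactly $r$ points, with probability proportional to $\alpha^{\kappa(\pi)-1}$, where $0^0=1$. If $0\le\alpha\le1$, then $H_\pi$ is $2$-dominated. For every $\alpha>1$, this fails at $k=r=4$.*

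*Proof.* Let $0<\alpha\le1$. The case $\alpha=0$ follows by continuity.

**Pairing step.** Choose a set $V$ of $r$ vertices and give each of them two labeled half-edges. Pair the half-edges so that no pair lies at a single vertex. The result is a union of cycles. A given cycle of length $\ell\ge3$ comes from $2^\ell$ pairings and from two cyclic permutations. A double edge comes from two pairings and from one transposition. Hence

$$\sum_\pi\alpha^{\kappa(\pi)}G_a(H_\pi)=2^{-r}\sum_{V,\ \text{pairings}}(2\alpha)^{\#\text{cycles}}\prod_{\text{pairs}}a_e. \tag{4}$$

**Averaging step.** Fix $v\ne v'$ and take $p=2$ in (2). Group the terms of (4) according to $V\setminus\{v,v'\}$ and the pairs that avoid $v$ and $v'$. Within a group, $|V\cap\{v,v'\}|$ is fixed. So is the set of half-edges outside $\{v,v'\}$ that are joined to $v$ or $v'$. Call these half-edges *loose*; there are $0$, $2$ or $4$ of them.

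For a loose half-edge $i$, let $x_i,y_i,z_i$ be the values (2) at its vertex, and put $[ij]:=x_iy_j+y_ix_j$. By the Cauchy–Schwarz inequality,

$$[ij]\le2z_iz_j,\qquad x_ix_j+y_iy_j\le2z_iz_j. \tag{5}$$

The right sides are the values of the left sides under $a^{vv'}$. Below, we omit nonnegative factors that are the same under $a$ and $a^{vv'}$.

With no loose half-edges, the sum over the group is unchanged. With two, the sum is $x_1x_2+y_1y_2$ if one of $v,v'$ lies in $V$, and $[12]$ if both do. By (5), it does not decrease.

With four, the loose half-edges are the ends of two paths, each possibly a single vertex. Label the ends of one path $1,2$ and those of the other $3,4$. There are six ways to assign two ends to $v$, and each is realized by four pairings. Four assignments join the paths into one cycle, and the other two close them into separate cycles. The sum is therefore

$$[12][34]+2\alpha\,(x_1x_2y_3y_4+y_1y_2x_3x_4).$$

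Expanding the brackets shows that this equals

$$(1-\alpha)[12][34]+\alpha[13][24]+\alpha[14][23].$$

All three coefficients are nonnegative, so (5) shows that this sum does not decrease either. Lemma 1 now gives domination.

**Converse step.** For $k=r=4$ there are six $4$-cycles and three products of two transpositions. If $a$ is the indicator of a perfect matching, the mean gain is $\alpha/(6+3\alpha)$. This exceeds $M_2(a)^4=1/9$ exactly when $\alpha>1$. ∎

Recall that $\operatorname{per}_\alpha A=\sum_\pi\alpha^{\mathrm{cyc}(\pi)}\prod_iA_{i\pi(i)}$, where $\mathrm{cyc}(\pi)$ counts all cycles of $\pi$. Let $J$ be the all-ones matrix.

**Corollary 1.** *Let $A$ be a $k\times k$ Hermitian matrix with zero diagonal and rows $A_1,\dots,A_k$. For $0\le\alpha\le1$,*

$$|\operatorname{per}_\alpha A|\le\frac{\operatorname{per}_\alpha(J-I)}{(k-1)^{k/2}}\prod_{i=1}^k\|A_i\|_2,$$

*with equality for $A=J-I$.*

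*Proof.* We may assume that every $\rho_i:=\|A_i\|_2$ is positive. Put $a_{ij}=|A_{ij}|/\sqrt{\rho_i\rho_j}$. Then

$$\sum_{i,j}a_{ij}^2\le\frac12\sum_{i,j}|A_{ij}|^2(\rho_i^{-2}+\rho_j^{-2})=k,$$

so $M_2(a)^2\le1/(k-1)$. Also $|\operatorname{per}_\alpha A|\le\operatorname{per}_\alpha(a)\prod_i\rho_i$. Apply Theorem 2 with $r=k$. ∎

**Remark 2.** The case $\alpha=0$ of Theorem 2 is [1, Lemma 1]. For even $r$, the argument given there distributes every monomial of $(\sum_e a_e^2)^{r/2}$ among the cycles that contain its edges. When $r\ge6$, some monomials involve three edges at one vertex and lie in no cycle. The proof above is independent of that argument.

At $\alpha=1$, summing over $r$ shows that constant weights also maximize $\sum_{\pi\ne\mathrm{id}}G_a(H_\pi)$ for given $\sum_e a_e^2$. This sum is the full Bhattacharyya union bound for the identification problem.

## IV. Main Results for Random Regular Graphs

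We first turn Theorem 1 into a tail bound for one linear statistic. We then control all linear statistics at once.

### A. Tail bounds for linear statistics

Let $\varphi(x):=(1+x)\log(1+x)-x$.

**Theorem 3.** *Let $H$ be a uniformly random $d$-regular simple graph on $[k]$, or more generally any ensemble of Theorem 1 with $s\le2$. Put $q=m/N$ and $\xi=\mathbf 1_H-q$. For every $t\in\mathbb R^N$,*

$$\log\mathbb E\exp\langle t,\xi\rangle\le\frac q2\sum_e\big(\exp(2t_e)-1-2t_e\big). \tag{6}$$

*If $t_e\le b$ for all $e$, where $b>0$, and $\sigma^2:=q\|t\|_2^2>0$, then for all $u\ge0$,*

$$\mathbb P[\langle t,\xi\rangle\ge u]\le\exp\Big(-\frac{\sigma^2}{2b^2}\,\varphi\Big(\frac{bu}{\sigma^2}\Big)\Big)\le\exp\Big(-\frac{u^2}{4\sigma^2+4bu/3}\Big). \tag{7}$$

*Proof.* Apply Theorem 1 with $a_e=\exp(t_e)$ and use $\log x\le x-1$. This gives

$$\log\mathbb E\exp\Big(\sum_{e\in H}t_e\Big)\le\frac m2\log\Big(\frac1N\sum_e\exp(2t_e)\Big)\le\frac q2\sum_e\big(\exp(2t_e)-1\big).$$

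Subtracting $q\sum_et_e$ gives (6).

The function $(\exp x-1-x)/x^2$ is increasing. Hence (6), applied to $\lambda t$ with $\lambda\ge0$, yields

$$\log\mathbb E\exp(\lambda\langle t,\xi\rangle)\le\frac{\sigma^2}{2b^2}\big(\exp(2\lambda b)-1-2\lambda b\big).$$

Markov's inequality with $2\lambda b=\log(1+bu/\sigma^2)$ gives the first bound in (7). The second follows from $\varphi(x)\ge x^2/(2+2x/3)$. ∎

By symmetry, each edge lies in $H$ with probability $q$. Thus (7) measures deviations from the exact mean. The lower tail is obtained by replacing $t$ with $-t$.

### B. Comparison with independent edges

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $k$ and $d$ be such that a $d$-regular simple graph on $[k]$ exists. Let $H$ be uniform over these graphs, and put $q=d/(k-1)$. Then every even convex function $\Phi:\mathbb R^N\to\mathbb R$ satisfies*

$$\mathbb E\,\Phi(\mathbf 1_H-q)\le\mathbb E\,\Phi\big(C(\mathbf 1_{B_q}-q)\big).$$

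*In particular, $\mathbb E\|\mathbf 1_H-q\|\le C\,\mathbb E\|\mathbf 1_{B_q}-q\|$ for every seminorm.*

We need two lemmas, proved in Appendices B and C. The first is a switching estimate of a standard kind; compare [20].

**Lemma 3.** *In the setting of Theorem 4 with $d\ge1$, every edge set $S$ satisfies $\mathbb P[S\subseteq H]\le(16q)^{|S|}$.*

**Lemma 4.** *Let $Y$ be a random subset of a finite set $\Omega$, and let $0<q\le1/2$. Suppose that $\xi=\mathbf 1_Y-q$ satisfies (6) for all $t\in\mathbb R^\Omega$, and that $\mathbb P[S\subseteq Y]\le(16q)^{|S|}$ for all $S\subseteq\Omega$. Then, for every nonempty finite $T\subset\mathbb R^\Omega$ with $T=-T$,*

$$\mathbb E\max_{t\in T}\langle t,\xi\rangle\le C\,\mathbb E\max_{t\in T}\langle t,\mathbf 1_{B_q}-q\rangle,$$

*where $C$ is universal.*

*Proof of Theorem 4.* Put $\xi=\mathbf 1_H-q$ and $\zeta=\mathbf 1_{B_q}-q$.

**Reduction step.** Complementation changes the signs of $\xi$ and $\zeta$, and the case $d=0$ is trivial. We may therefore assume $0<q\le1/2$.

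Choose a supporting affine function of $\Phi$ at each of the finitely many values of $\xi$, and include the reflection of each. Their maximum is at most $\Phi$ and agrees with $\Phi$ at every value of $\xi$. It thus suffices to treat

$$\Phi(x)=\max_{t\in T}\big(\langle t,x\rangle-b_t\big),$$

where $T=-T$ is finite and $b_{-t}=b_t$. Let $\tau(x)$ be a maximizing $t$, and put $\beta=\mathbb E\,b_{\tau(\xi)}$.

**Tensorization step.** Take independent copies $\xi^1,\dots,\xi^n$ of $\xi$ and $\zeta^1,\dots,\zeta^n$ of $\zeta$. Fix $\varepsilon>0$ and let

$$T^{(n)}:=\Big\{(t^1,\dots,t^n)\in T^n:\ \sum_ib_{t^i}\le n(\beta+\varepsilon)\Big\}.$$

This set is nonempty and symmetric. By the law of large numbers, it contains $(\tau(\xi^1),\dots,\tau(\xi^n))$ with probability tending to one. All summands are bounded, so as $n\to\infty$,

$$\frac1n\,\mathbb E\max_{T^{(n)}}\sum_i\langle t^i,\xi^i\rangle\ge\mathbb E\langle\tau(\xi),\xi\rangle-o(1)=\mathbb E\,\Phi(\xi)+\beta-o(1).$$

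By Theorem 3 and Lemma 3, $H$ satisfies both hypotheses of Lemma 4. Both are preserved when independent copies are placed on disjoint ground sets. The left side above is therefore at most

$$\frac1n\,\mathbb E\max_{T^{(n)}}\sum_i\langle t^i,C\zeta^i\rangle\le\mathbb E\,\Phi(C\zeta)+\beta+\varepsilon,$$

where we used $\langle t,x\rangle\le\Phi(x)+b_t$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

**Example 3.** Attach a vector $X_e$ in an arbitrary normed space to each edge. For every $\ell\ge1$,

$$\mathbb E\Big\|\sum_{e\in H}X_e-q\sum_eX_e\Big\|^\ell\le C^\ell\,\mathbb E\Big\|\sum_{e\in B_q}X_e-q\sum_eX_e\Big\|^\ell.$$

Moment bounds for sums of independent matrices or tensors therefore transfer to sums over the edges of a random regular graph. The loss does not depend on $k$, on $d$, or on the space.

## V. Discussion and Conclusion

The cycle inequality from massive identification belongs to a family that includes all regular graphs and all cycle weights $\alpha\le1$. In each case the proof redistributes the edges at two vertices. Example 1 shows that a single isomorphism class can fail the inequality even when the degree ensemble containing it satisfies it.

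Three questions remain open here. We have not determined which individual graphs have $2$-dominated random copies. The exponent $2$ in (3) is optimal over all $k$ and $d$, but our example has four vertices, and a smaller exponent may hold for large graphs. Finally, we do not know whether Theorem 4 extends to convex functions that are not even. Its reverse inequality is false, since the seminorm measuring the largest deviation of a degree from $d$ vanishes on regular graphs.

## Appendix

### A. Proof of Lemma 2

The case $n=0$ is trivial. By continuity and homogeneity, assume $x_u,y_u>0$ and $x_u^p+y_u^p=2$ for all $u$. We must show that the expectation is at most $1$.

Let $\bar x$ and $\bar y$ be the quadratic means of $(x_u)$ and $(y_u)$. Since $p\ge2$, we have $\bar x^p+\bar y^p\le2$. Since $p\ge s$, it follows that

$$\bar x\bar y\le1,\qquad \bar x^s+\bar y^s\le2. \tag{8}$$

Given $|S|=i$, both $S$ and its complement are uniform among the sets of their size. The Cauchy–Schwarz inequality and Maclaurin's inequality bound the conditional expectation by

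$$\Big(\mathbb E\prod_{u\in S}x_u^2\Big)^{1/2}\Big(\mathbb E\prod_{u\notin S}y_u^2\Big)^{1/2}\le\bar x^{\,i}\,\bar y^{\,n-i}. \tag{9}$$

Let $i_0\in[0:s-1]$ be the residue of the support of $\omega$ modulo $s$. The support is symmetric, so $n=2i_0+sn'$ for some integer $n'\ge0$. Write $|S|=i_0+sl$ with $l\in[0:n']$. The probability of $l$ is proportional to $\binom{n'}l\theta(l)$, where

$$\theta(l):=\omega(i_0+sl)\,f(l)\,f(n'-l),\qquad f(l):=\frac{l!}{(i_0+sl)!}.$$

We have

$$\frac{f(l+1)}{f(l)}=\frac{l+1}{\prod_{j=1}^s(i_0+sl+j)}.$$

The factor with $j=s-i_0$ equals $s(l+1)$, so this ratio is nonincreasing in $l$. Thus $f$ is log-concave. It follows that $\theta$ is symmetric and log-concave on an interval, and hence nonincreasing in $|l-n'/2|$.

On the other hand,

$$\psi(l):=\tfrac12\big(\bar x^{\,sl}\bar y^{\,s(n'-l)}+\bar x^{\,s(n'-l)}\bar y^{\,sl}\big)$$

is convex and symmetric, and hence nondecreasing in $|l-n'/2|$. By Chebyshev's association inequality, reweighting the $\mathrm{Bin}(n',1/2)$ law by $\theta$ cannot increase the mean of $\psi$. Using the symmetry of the law of $l$, and then (8), we obtain

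$$\mathbb E\big[\bar x^{|S|}\bar y^{\,n-|S|}\big]=(\bar x\bar y)^{i_0}\,\mathbb E\,\psi(l)\le(\bar x\bar y)^{i_0}\Big(\frac{\bar x^s+\bar y^s}2\Big)^{n'}\le1.$$

Together with (9), this proves the lemma. ∎

### B. Proof of Lemma 3

If $k<8(d+1)$, then $16q>1$ and there is nothing to prove. Assume $k\ge8(d+1)$, put $m=kd/2$, and assume $|S|\le m$.

Call a degree sequence *balanced* if its entries differ by at most one. Let $g_j$ be the number of simple graphs with a given balanced sequence of sum $2j$.

No sequence of sum $2j$ has more than $g_j$ realizations. To see this, suppose $\deg v\ge\deg v'+2$ and move one unit of degree from $v$ to $v'$. In each trade class that contains a realization, the count changes from $\binom ni$ to $\binom n{i-1}$, where $i\ge n-i+2$. It therefore does not decrease. Repeating this move leads to a balanced sequence.

Deleting $S$ from a regular graph that contains it is injective, so

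$$\mathbb P[S\subseteq H]\le g_{m-|S|}/g_m. \tag{10}$$

We claim that

$$g_{j-1}\le\frac{2d^2}j\,g_j\qquad(1\le j\le m). \tag{11}$$

For $j\le4$ we have $g_j=(2j-1)g_{j-1}$, because the graphs are matchings. So let $j\ge5$.

Fix a balanced sequence of sum $2(j-1)$, with largest entry $\Delta\le d$. Then $j-1\ge2\Delta(\Delta+1)$. This is immediate for $\Delta=1$. For $\Delta\ge2$, it follows from $j-1>k(\Delta-1)/2\ge k\Delta/4$.

Let $v,v'$ be the vertices with the two smallest degrees. Raising both degrees by one gives a balanced sequence of sum $2j$, with entries at most $d$.

In a realization of the original sequence, choose an oriented edge $(u,u')$ such that $u$ is neither $v$ nor a neighbor of $v$, and $u'$ is neither $v'$ nor a neighbor of $v'$. The number of choices is at least

$$2(j-1)-2\Delta(\Delta+1)\ge j-1\ge j/2.$$

Replace $uu'$ by $vu$ and $v'u'$. These are two distinct new edges, so the result is a simple realization of the raised sequence. Each such realization arises in at most $d^2$ ways, since $u$ and $u'$ are neighbors of $v$ and $v'$ in it. This proves (11).

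The largest $|S|$ elements of $[m]$ have product at least $(m/\mathrm e)^{|S|}$. Hence (10) and (11) give

$$\mathbb P[S\subseteq H]\le\Big(\frac{2\mathrm e d^2}m\Big)^{|S|}=\Big(\frac{4\mathrm e d}k\Big)^{|S|}\le(16q)^{|S|}.\qquad∎$$

### C. Proof of Lemma 4

For a finite metric space $(T,\rho)$ and $j\in\{1,2\}$, let

$$\gamma_j(T,\rho):=\inf\ \max_{t\in T}\sum_{n\ge0}2^{n/j}\operatorname{diam}A_n(t).$$

The infimum is over refining sequences of partitions, with one cell at level $0$ and at most $2^{2^n}$ cells at level $n$. Here $A_n(t)$ is the cell containing $t$. We use the following results, in which $L$ is a universal constant.

**Fact 1** (chaining [15, Sec. 4.5]). If a process $(X_t)_{t\in T}$ satisfies

$$\mathbb P[|X_t-X_{t'}|\ge u]\le2\exp\Big(-\min\Big\{\frac{u^2}{\rho_2(t,t')^2},\frac u{\rho_1(t,t')}\Big\}\Big)$$

for two metrics $\rho_1,\rho_2$, then $\mathbb E\max_{t,t'}|X_t-X_{t'}|\le L\big(\gamma_2(T,\rho_2)+\gamma_1(T,\rho_1)\big)$.

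**Fact 2** (Bednorz–Martynek [16]; see [15, Sec. 11.12]). Let $0<q\le1/2$, let $T\subset\mathbb R^\Omega$ be finite, and put $\delta=\mathbb E\max_{t\in T}|\langle t,\mathbf 1_{B_q}-q\rangle|$. There are finite sets $T_1,T_2$ with $T\subseteq T_1+T_2$ such that each of

$$\sqrt q\,\gamma_2(T_1,\|\cdot\|_2),\qquad\gamma_1(T_1,\|\cdot\|_\infty),\qquad\mathbb E\max_{t\in T_2}\sum_{e\in B_q}|t_e|$$

is at most $L\delta$.

**Fact 3** (Park–Pham [17]). Let $0<q'<1$. Let $Z(S)=\max_{\lambda\in\Lambda}\sum_{e\in S}\lambda_e$, where $\Lambda$ is a finite set of nonnegative vectors, not all zero. There is a family $\mathcal W$ of subsets of $\Omega$ with $\sum_{I\in\mathcal W}(q')^{|I|}\le1/2$ such that every $S$ with $Z(S)\ge L\,\mathbb EZ(B_{q'})$ contains a member of $\mathcal W$.

Comparing first derivatives in (6) at $t=0$ shows that $\mathbb E\xi=0$. Take $\delta,T_1,T_2$ from Fact 2. Since $T=-T$, $\delta$ is the expectation on the right side of the lemma.

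**The set $T_1$.** The derivation of (7) used only (6). Hence $X_t=\langle t,\xi\rangle$ satisfies the hypothesis of Fact 1 with $\rho_2=\sqrt{8q}\,\|\cdot\|_2$ and $\rho_1=3\|\cdot\|_\infty$. The process is centered, so

$$\mathbb E\max_{t\in T_1}\langle t,\xi\rangle\le6L^2\delta.$$

**The set $T_2$.** Put $Z(S)=\max_{t\in T_2}\sum_{e\in S}|t_e|$ and $\mu=\mathbb EZ(B_q)\le L\delta$. The function $Z$ is monotone and subadditive, and $qZ(\Omega)\le\mu$. Therefore

$$\max_{t\in T_2}\langle t,\xi\rangle\le Z(Y)+\mu.$$

It remains to bound $\mathbb EZ(Y)$ by a universal multiple of $\mu$. If $\mu=0$ or $16q\ge1$, this follows from $Z(Y)\le Z(\Omega)\le\mu/q$. Assume neither holds.

Call $e$ *heavy* if $Z(\{e\})>2\mu$. By Markov's inequality, $B_q$ contains no heavy element with probability at least $1/2$. Considering the disjoint events that $e$ is the only heavy element of $B_q$, we get

$$\mu\ge\frac q2\sum_{e\text{ heavy}}Z(\{e\}).$$

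Each element lies in $Y$ with probability $q$. The heavy elements thus contribute at most $2\mu$ to $\mathbb EZ(Y)$.

Let $Y'$ be the rest of $Y$. Coloring the elements of $B_{16q}$ independently and uniformly with $16$ colors splits it into $16$ sets, each distributed as $B_q$. Hence $\mathbb EZ(B_{16q})\le16\mu$. Take $\mathcal W$ from Fact 3 with $q'=16q$, and put $K=16L+2$.

Suppose $Z(Y')\ge jK\mu$ for an integer $j\ge1$, and fix a maximizing $t$. Every $e\in Y'$ has $|t_e|\le2\mu$. We can therefore greedily extract $j$ disjoint subsets of $Y'$, each with $\sum|t_e|$ between $16L\mu$ and $K\mu$. Each of them contains a member of $\mathcal W$. A union bound over $j$-tuples of disjoint members gives

$$\mathbb P[Z(Y')\ge jK\mu]\le\Big(\sum_{I\in\mathcal W}(16q)^{|I|}\Big)^j\le2^{-j}.$$

Thus $\mathbb EZ(Y')\le2K\mu$ and $\mathbb EZ(Y)\le(2K+2)\mu$. Adding the bounds for $T_1$ and $T_2$ proves the lemma. ∎
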